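# Spectral density estimation under local differential privacy from a time series split among data holders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian time series is divided among $N$ data holders. Each owns $m$ observations and protects them jointly at privacy level $\alpha\le 1$. We ask how the minimax risk for the spectral density depends on who owns which observations. For consecutive blocks we determine the risk over Sobolev ellipsoids up to constants, for all $N$, $m$ and $\alpha$ and with arbitrary interaction allowed. It passes through four regimes as $m$ grows. We also determine the risk under the best allocation of time points. Two well-placed observations per holder can yield a polynomial rate where two consecutive ones do not permit consistent estimation. The lower bounds rest on an information inequality that separates pairs of time points with a common owner from pairs with different owners.

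## 1. Introduction

Consider a centred stationary Gaussian time series $(X_u)_{u\in\mathbb Z}$ with autocovariances $\gamma_k$ and spectral density
$$f(\omega)=\frac1{2\pi}\sum_{k\in\mathbb Z}\gamma_ke^{-\mathrm ik\omega},\qquad\omega\in[-\pi,\pi].$$
For fixed $s>1/2$ and $L>0$, let $\mathcal F$ be the class of spectral densities with $\sum_{k\ge0}(k+1)^{2s}\gamma_k^2\le L^2$.

Kroll [Kro20] initiated the estimation of $f$ under local differential privacy. He was motivated by random walk surveys, in which successive respondents live close to each other, and he assumed that every observation has its own data holder. In such a survey, however, the unit that anonymizes the data may well be a household or a village, which owns a whole stretch of the walk. It may also be an interviewer, and then the designer of the survey decides who sees what.

For i.i.d. data, only the number of observations per holder matters. A spectral density describes *pairs* of observations, so the positions of the observations should matter too. This paper quantifies their effect.

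### The case of one observation per holder

For $N$ holders with one observation each, [Kro20] obtained the rate $(N\alpha^4)^{-2s/(2s+1)}$ up to logarithmic factors. Issartel and Roueff [IR26] removed these factors and proved a matching lower bound for non-interactive mechanisms. Rates in terms of $N\alpha^2$ were stated for sequentially interactive mechanisms in [BKK25], but Issartel, Ly and Roueff [ILR26] showed that sequential interaction brings no improvement. The factor $\alpha^4$ also appears when the two components of i.i.d. pairs are privatized separately [AG23].

Several observations per holder are the subject of user-level privacy. For density estimation from $m$ i.i.d. observations per holder, Kent, Berrett and Yu [KBY24] found the rate $(Nm\alpha^2)^{-s/(s+1)}\vee(N\alpha^2)^{-2s}$ up to logarithmic factors. We know of no earlier minimax result for a spectral density when holders own several observations of the same series.

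### Contributions of the paper

Put
$$D_{\mathrm b}=(N\alpha^4)^{1/(2s+1)},\qquad D_{\mathrm w}=(Nm\alpha^2)^{1/(2s+2)}\wedge N\alpha^2.$$
These turn out to be the numbers of autocovariances that can be learned *between* holders and, at best, *within* holders. We prove that the minimax risk in squared $L^2$-norm has the following order.

| Allocation of time points | Minimax risk |
|---|---|
| cyclic (holders take turns) | $(1\vee D_{\mathrm b})^{-2s}$ |
| consecutive blocks | $(1\vee D_{\mathrm b}\vee(m\wedge D_{\mathrm w}))^{-2s}$ |
| best possible, $m\ge2$ | $(1\vee D_{\mathrm b}\vee D_{\mathrm w})^{-2s}$ |

There are no logarithmic gaps, and the lower bounds allow the holders to communicate back and forth. The case $m=1$ recovers the rate of [IR26, ILR26] for $\alpha\le1$.

### Notation

We write $[\![a,b]\!]=[a,b]\cap\mathbb Z$. The Euclidean norm is $|\cdot|$, the norm of $L^2([-\pi,\pi])$ is $\|\cdot\|$, and $\|V\|_p=(\mathbf E|V|^p)^{1/p}$ for a random vector $V$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend on $s$ and $L$ only. Throughout, $0<\alpha\le1$.

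Let $M=2L(\sum_{k\ge1}k^{-2s})^{1/2}$. For $f\in\mathcal F$ we have $\sum_{k\in\mathbb Z}|\gamma_k|\le M$, so all covariance matrices of the series have operator norm at most $M$.

Estimators $\hat\gamma_0,\dots,\hat\gamma_{d-1}$ define $\hat f(\omega)=(2\pi)^{-1}\sum_{|k|<d}\hat\gamma_{|k|}e^{-\mathrm ik\omega}$, and
$$\|\hat f-f\|^2\le\sum_{k=0}^{d-1}(\hat\gamma_k-\gamma_k)^2+L^2d^{-2s}.\tag{1.1}$$
The estimator $\hat f=0$ has risk $\lesssim1$.

### Organization of the paper

Section 2 describes the privacy model. Section 3 treats consecutive blocks and states the information inequality. Section 4 deals with other allocations, and Section 5 lists open questions. The longer proofs are in the appendices.

## 2. Privacy

### Local privacy with several observations per holder

Let $n=Nm$. An *allocation* is a partition $\mathcal B=(B_1,\dots,B_N)$ of $[\![1,n]\!]$ into sets of size $m$. Holder $i$ owns $X_{B_i}=(X_u)_{u\in B_i}$.

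A *protocol* has an arbitrary finite number $T$ of rounds. In round $t$, holder $i_t$ publishes a message $Z_t$ with conditional density $q_t(z_t\mid x_{B_{i_t}},z_{1:t-1})$. The dominating kernel does not depend on the data. Put
$$\Lambda_i(x,z)=\prod_{t:\,i_t=i}q_t(z_t\mid x,z_{1:t-1}).$$
The protocol is *$\alpha$-private* if
$$\Lambda_i(x,z)\le e^\alpha\Lambda_i(x',z)\qquad\text{for all }i,\ z\text{ and }x,x'\in\mathbb R^m.\tag{2.1}$$
This is the fully interactive model, see [DR19, BCÖ20]. Public randomness and an adaptive order of speakers are included, since messages may be empty or independent of the data. Given $X_{1:n}=x$, the transcript $Z=Z_{1:T}$ has density
$$q(z\mid x)=\prod_{i=1}^N\Lambda_i(x_{B_i},z).$$

A protocol is *sequentially interactive* if $T=N$ and $i_t=t$. It is *non-interactive* if, in addition, no message depends on earlier ones. We study
$$\mathcal R(\mathcal B)=\inf\ \sup_{f\in\mathcal F}\mathbf E\|\tilde f(Z)-f\|^2,$$
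where the infimum runs over all $\alpha$-private protocols and all estimators $\tilde f$.

### Anonymization procedures

We need two standard randomizers. The second is a variant of the mechanism for Euclidean balls in [DJW18].

**Lemma 2.1.**

a) *Adding independent Laplace variables of scale $16/\alpha$ to the coordinates of a vector in $[-1,1]^8$ is $\alpha$-private.*

b) *Let $v\in\mathbb R^d$ with $|v|\le r$. Draw $\xi\sim\mathcal N(0,I_d)$ and then a sign $\varepsilon$ with*
$$\mathbf E[\varepsilon\mid\xi]=\tanh(\alpha/2)\,\frac{|v|}r\,\operatorname{sgn}\langle\xi,v\rangle.$$
*Publishing $(\xi,\varepsilon)$ is $\alpha$-private. The vector $\tilde v=\sqrt{\pi/2}\;r\coth(\alpha/2)\,\varepsilon\xi$ has mean $v$, and its coordinates satisfy $\|\tilde v_k\|_p\le C(p)r/\alpha$.*

*Proof.* In a), two inputs have $\ell_1$-distance at most $16$. In b), the density of $(\xi,\varepsilon)$ with respect to $\mathcal N(0,I_d)\otimes\mathrm{Unif}\{\pm1\}$ lies between $1-\tanh(\alpha/2)$ and $1+\tanh(\alpha/2)$, and these numbers have ratio $e^\alpha$. Moreover, $\mathbf E[\xi\operatorname{sgn}\langle\xi,v\rangle]=\sqrt{2/\pi}\,v/|v|$ for $v\ne0$. The moment bound is immediate. ∎

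## 3. Risk bounds for consecutive blocks

Let $\mathcal B_{\rm con}$ be the allocation $B_i=[\![(i-1)m+1,im]\!]$. We use different procedures according to whether the number $d$ of estimated lags exceeds $m$.

### Long lags

Keeping a single observation per holder would reveal only one lag in $m$ at a time. Instead, each holder reports on one Fourier coefficient of the block. We describe the underlying reduction for a general length $b\le d$, because it is needed again in Section 4.

Call $[\![(j-1)b+1,jb]\!]$ the $j$-th *piece*. Let $G=2b-1$ and $\omega_g=2\pi g/G$, and define
$$Y_j(g)=\frac1{\sqrt b}\sum_{u=1}^bX_{(j-1)b+u}e^{-\mathrm iu\omega_g}.$$
Then
$$c_\ell(g):=\mathbf E\,Y_{j+\ell}(g)\overline{Y_j(g)}=\sum_{|h|<b}\Big(1-\frac{|h|}b\Big)\gamma_{\ell b+h}e^{-\mathrm ih\omega_g}.\tag{3.1}$$

Put $\ell^*=\lceil d/b\rceil$. A *cell* is a pair $(\ell,g)\in[\![0,\ell^*]\!]\times[\![0,G-1]\!]$. Its *cosine moments* are the eight numbers $\mathbf E\cos(U\pm V)$, where $U$ is the real or imaginary part of $Y_{j+\ell}(g)$ and $V$ is the real or imaginary part of $Y_j(g)$. They do not depend on $j$.

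**Lemma 3.1.** *Let $b\le d$ and $f\in\mathcal F$. From estimators of all cosine moments of all cells, each with mean squared error at most $\epsilon^2$, one can construct $\hat f$ with*
$$\mathbf E\|\hat f-f\|^2\lesssim d^{-2s}+\frac db\,\epsilon^2.$$

For $d\ge m$ we take $b=m$ and form $G$ groups of $K=\lfloor N/G\rfloor$ consecutive holders. Holder $j$ in group $g$ computes the sines and cosines of the real and imaginary parts of $Y_j(g)$. The holder publishes two independently perturbed copies of these four numbers, using Lemma 2.1 a).

The cosine moments are estimated through $\cos(U\pm V)=\cos U\cos V\mp\sin U\sin V$. For each product we multiply the first copy of holder $j+\ell$ by the second copy of holder $j$, and average over the $K-\ell$ such pairs in the group.

### Short lags

Let $d=2^J\le m/2$ and $m'=m-d$. Holder $i$ can compute the vector $\Gamma_i\in\mathbb R^d$ with entries
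$$\Gamma_{i,k}=\frac1{m'}\sum_{u=(i-1)m+1}^{(i-1)m+m'}X_uX_{u+k},\qquad 0\le k<d.$$
Its mean is $\boldsymbol\gamma=(\gamma_0,\dots,\gamma_{d-1})$. Let $P_j$ be the projection onto the first $2^j$ coordinates, with $P_{-1}=0$. For $j\in[\![0,J]\!]$ put
$$\sigma=(2M+2)\sqrt{d/m},\qquad\rho_j=\sigma+L2^{-s(j-1)},\qquad N_j=\lfloor N2^{-(J-j)/2}/4\rfloor.$$
Since $\sum_jN_j\le N$, we can form successive groups $S_0,\dots,S_J$ of holders with these sizes.

Start from $\hat\theta_{-1}=0$. In stage $j$, holder $i\in S_j$ projects $P_j\Gamma_i-\hat\theta_{j-1}$ onto the centred ball of radius $2\rho_j$ in $\mathbb R^{2^j}$, obtaining $v_i$. The holder then applies Lemma 2.1 b) with $r=2\rho_j$. We set
$$\hat\theta_j=\hat\theta_{j-1}+\frac1{N_j}\sum_{i\in S_j}\tilde v_i$$
and estimate $\boldsymbol\gamma$ by $\hat\theta_J$.

**Theorem 3.2 (Upper bounds).** *Consider the allocation $\mathcal B_{\rm con}$.*

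a) *For every integer $d\ge m$, a non-interactive $\alpha$-private protocol attains*
$$\sup_{f\in\mathcal F}\mathbf E\|\hat f-f\|^2\lesssim d^{-2s}+\frac d{N\alpha^4}.$$

b) *For every power of two $d\le(m/2)\wedge N\alpha^2$, a sequentially interactive $\alpha$-private protocol attains*
$$\sup_{f\in\mathcal F}\mathbf E\|\hat f-f\|^2\lesssim d^{-2s}+\frac{d^2}{Nm\alpha^2}.$$

**Remark 3.3.** The idea of replacing truncation by bounded transformations and an exact Gaussian identity is taken from [IR26], where signs and the arcsine law are used. Clipping around a preliminary estimate is common in private mean estimation [BDKU20, KBY24]. In b), logarithmic factors are avoided by letting the dimension grow while the radius shrinks, and by the concentration of $|\Gamma_i-\boldsymbol\gamma|$ proved in Lemma C.1.

### Lower bounds

The next result holds for every allocation. Let
$$r_i(k)=\#\{u:\ u\in B_i,\ u+k\in B_i\}$$
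be the number of pairs at lag $k$ owned by holder $i$. Let $H_k$ be the $n\times n$ matrix with entries $\mathbf 1\{|u-u'|=k\}$.

**Proposition 3.4 (Information inequality).** *Let $\mathcal K$ be a finite set of positive lags, and let $X_{1:n}\sim\mathcal N(0,\Sigma_\theta)$ with $\Sigma_\theta=\gamma_0I_n+\sum_{k\in\mathcal K}\theta_kH_k$. Let $\mathcal I_k(\theta)$ be the Fisher information for $\theta_k$ in the transcript of an $\alpha$-private protocol, and put $a=e^\alpha-1$. If $\Sigma_\theta\succeq cI_n$ with $c>0$, then*
$$\sum_{k\in\mathcal K}\mathcal I_k(\theta)\le\frac1{c^2}\Big(2a^2\sum_{i=1}^N\max_{k\in\mathcal K}r_i(k)+32\,a^4N\,\#\mathcal K\Big).$$

Information from pairs with a common owner is thus of order $\alpha^2$ and may grow with $m$, but all lags have to share it. Information from pairs with different owners is of order $\alpha^4$ per lag and does not grow with $m$.

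**Theorem 3.5 (Lower bounds).**

a) *Every allocation satisfies $\mathcal R(\mathcal B)\gtrsim(1\vee D_{\mathrm b}\vee D_{\mathrm w})^{-2s}$.*

b) *Let $d\ge D_{\mathrm b}$ be an integer. If at least $d$ lags $k\in[\![1,2d]\!]$ satisfy $r_i(k)=0$ for all $i$, then $\mathcal R(\mathcal B)\gtrsim d^{-2s}$.*

The two theorems give our first main result.

**Corollary 3.6.** *For all $N,m\ge1$ and $0<\alpha\le1$,*
$$\mathcal R(\mathcal B_{\rm con})\asymp\big(1\vee D_{\mathrm b}\vee(m\wedge D_{\mathrm w})\big)^{-2s}.$$

*Proof.* Write $D=1\vee D_{\mathrm b}\vee(m\wedge D_{\mathrm w})$. No holder owns a pair at a lag $k\ge m$, so Theorem 3.5 b) applies with $d=\lceil D_{\mathrm b}\vee m\rceil$. Together with part a) of that theorem, this gives the lower bound.

For the upper bound we may assume $D\ge2$. If $D_{\mathrm b}>m$, use Theorem 3.2 a) with $d=\lceil D_{\mathrm b}\rceil$.

If $1\le D_{\mathrm b}\le m$, then $D_{\mathrm b}^{2s+2}=N\alpha^4D_{\mathrm b}\le Nm\alpha^2$ and $D_{\mathrm b}\le N\alpha^2$, so $D_{\mathrm b}\le D_{\mathrm w}$. Hence $D=m\wedge D_{\mathrm w}$ whenever $D_{\mathrm b}\le m$. In this case use Theorem 3.2 b) with $d\in(D/4,D/2]$, for which $d^2/(Nm\alpha^2)\le d^{-2s}$. ∎

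**Example 3.7 (The four regimes).** For $N\alpha^2\ge1$, the corollary reads as follows.

| Block length | Minimax risk |
|---|---|
| $m\le(N\alpha^4)^{1/(2s+1)}$ | $(N\alpha^4)^{-2s/(2s+1)}$ |
| $(N\alpha^4)^{1/(2s+1)}\le m\le(N\alpha^2)^{1/(2s+1)}$ | $m^{-2s}$ |
| $(N\alpha^2)^{1/(2s+1)}\le m\le(N\alpha^2)^{2s+1}$ | $(Nm\alpha^2)^{-s/(s+1)}$ |
| $m\ge(N\alpha^2)^{2s+1}$ | $(N\alpha^2)^{-2s}$ |

The last two rates agree with those found for i.i.d. density estimation in [KBY24]. The first two have no counterpart there. In the first regime a whole block is worth no more than one observation. In the second, the risk depends neither on the number of holders nor on the privacy level.

**Remark 3.8.** For a series of fixed length $n=Nm$ with $n\alpha^4\ge1$, the rate is not monotone in $m$. It first worsens, reaching $(n\alpha^4)^{-s/(s+1)}$ at $m\asymp(n\alpha^4)^{1/(2s+2)}$. It then improves to $(n\alpha^2)^{-s/(s+1)}$ at $m\asymp(n\alpha^2)^{1/(2s+2)}$. It keeps this value until $m\asymp(n\alpha^2)^{(2s+1)/(2s+2)}$ and then worsens again.

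## 4. Risk bounds for the best allocation

The second regime arises because no holder sees a lag beyond $m$. It can be removed by giving each holder two separate stretches of the series, and no other allocation does better. Spreading the observations out is not enough in itself, as the cyclic allocation $\mathcal B_{\rm cyc}$ with $B_i=\{i,i+N,\dots,i+(m-1)N\}$ shows.

**Theorem 4.1.** *Let $N\ge1$ and $0<\alpha\le1$.*

a) *For every $m\ge2$,*
$$\min_{\mathcal B}\mathcal R(\mathcal B)\asymp(1\vee D_{\mathrm b}\vee D_{\mathrm w})^{-2s}.$$

b) *For every $m\ge1$, we have $\mathcal R(\mathcal B_{\rm cyc})\asymp(1\vee D_{\mathrm b})^{-2s}$.*

**Example 4.2.** Let $\alpha=N^{-1/4}$. Under the cyclic allocation no estimator is uniformly consistent, however large $m$ is. With consecutive blocks, uniform consistency is possible if and only if $m\to\infty$. Under the best allocation, $m=2$ already gives the rate $N^{-s/(2s+2)}$, and the proof shows that no interaction is needed.

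**Remark 4.3.** The gain over consecutive blocks is a high-privacy effect. If $D_{\mathrm w}>m$, then $D_{\mathrm w}\le(N\alpha^2)^{1/(2s+1)}$. For fixed $\alpha$ this is of the order of $D_{\mathrm b}$, so consecutive blocks are then rate optimal among all allocations.

## 5. Summary and outlook

The cost of local privacy for a time series depends on the pattern of ownership. We have determined it for cyclic, consecutive and optimally chosen allocations.

Several questions remain open. Our procedures use $s$ and $L$, and it would be desirable to choose $d$ by model selection as in [Kro20]. We do not know whether interaction is necessary in Theorem 3.2 b). Proposition 3.4 applies to every allocation, but we do not claim that it is always sharp. The range $\alpha>1$ and non-Gaussian series are not covered.

## Appendix A. Proofs of Section 3

### A.1. Proof of Lemma 3.1

The variables $U$ and $V$ are linear forms in the series with coefficient vectors of norm at most one. Hence
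$$\mathbf E\cos(U\pm V)=e^{-\operatorname{Var}(U\pm V)/2}\in[e^{-2M},1],\qquad\operatorname{Cov}(U,V)=\frac12\log\frac{\mathbf E\cos(U-V)}{\mathbf E\cos(U+V)}.$$
Project the given estimators onto $[e^{-2M},1]$, where the logarithm is Lipschitz, and insert them into this identity. The number $c_\ell(g)$ is a linear combination of the four covariances with coefficients of modulus one. We thus obtain estimators with $\mathbf E|\hat c_\ell(g)-c_\ell(g)|^2\lesssim\epsilon^2$.

Each $k\in[\![0,d-1]\!]$ has a unique representation $k=\ell b+h$ with $-b/2<h\le b/2$, and then $0\le\ell\le\ell^*$. Put
$$\hat\gamma_k=\Big(1-\frac{|h|}b\Big)^{-1}\operatorname{Re}\frac1G\sum_{g=0}^{G-1}\hat c_\ell(g)e^{\mathrm ih\omega_g}.$$
The integers $|h|<b$ form a complete residue system modulo $G$. By (3.1), the same formula with $c_\ell(g)$ therefore returns $\gamma_k$. The discrete Parseval identity gives
$$\mathbf E\sum_{k=0}^{d-1}(\hat\gamma_k-\gamma_k)^2\le\frac4G\sum_{\ell=0}^{\ell^*}\sum_{g=0}^{G-1}\mathbf E|\hat c_\ell(g)-c_\ell(g)|^2\lesssim(\ell^*+1)\epsilon^2.$$
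Since $\ell^*+1\le3d/b$, the claim follows from (1.1). ∎

### A.2. Proof of Theorem 3.2 (Upper bounds)

**Proof of statement a).** If $N<16d$, the estimator $0$ suffices. Otherwise
$$K\ge N/(4m)\ge4d/m\ge2\ell^*,$$
so every average contains $K-\ell\ge K/2$ terms.

Consider the average that estimates $\mathbf E\,\phi(U)\phi(V)$, where $\phi\in\{\cos,\sin\}$. No noise variable occurs in it twice, even when $\ell=0$. Given $X$, its terms are therefore independent, and each has variance $\lesssim\alpha^{-4}$. Its conditional mean is
$$F(X)=\frac1{K-\ell}\sum_j\phi(U_{j+\ell})\phi(V_j),$$
where $U_j$ and $V_j$ are the chosen parts of $Y_j(g)$. In particular, the average is unbiased.

Each of the $K$ pieces of the group enters at most two factors in this sum. The gradient of $F$ with respect to one piece thus has norm at most $4/K$, and $|\nabla F|^2\le16/K$. Proposition D.1 a) gives $\operatorname{Var}F(X)\lesssim1/K$.

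All cosine moments are thus estimated with mean squared error $\lesssim1/(K\alpha^4)\lesssim m/(N\alpha^4)$. Now apply Lemma 3.1 with $b=m$.

**Proof of statement b).** If $d<16$, the estimator $0$ suffices. Otherwise $N\ge d\ge16$ implies $N2^{-J/2}/4\ge1$, so that $N_j\ge N2^{-(J-j)/2}/8$. Each holder speaks at most once, and the protocol is $\alpha$-private by Lemma 2.1 b).

*Step 1: a pathwise recursion.* Let $e_j=|\hat\theta_j-P_j\boldsymbol\gamma|$, so that $e_{-1}=0$. Since $f\in\mathcal F$,
$$|P_j\boldsymbol\gamma-P_{j-1}\boldsymbol\gamma|\le L2^{-s(j-1)}=\rho_j-\sigma.$$
The projection onto the ball therefore moves the vector of holder $i\in S_j$ by
$$\big(|P_j\Gamma_i-\hat\theta_{j-1}|-2\rho_j\big)_+\le(|\Gamma_i-\boldsymbol\gamma|-\sigma)_++(e_{j-1}-\rho_j)_+.$$
It follows that $e_j\le A_j+R_j+(e_{j-1}-\rho_j)_+$, where
$$A_j=\Big|\frac1{N_j}\sum_{i\in S_j}P_j(\Gamma_i-\boldsymbol\gamma)\Big|+\Big|\frac1{N_j}\sum_{i\in S_j}(\tilde v_i-v_i)\Big|,\qquad R_j=\frac1{N_j}\sum_{i\in S_j}(|\Gamma_i-\boldsymbol\gamma|-\sigma)_+.$$
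Consequently, $(e_j-\rho_{j+1})_+\le(A_j-\rho_{j+1})_++R_j+(e_{j-1}-\rho_j)_+$ for $j<J$. Iterating gives
$$e_J\le A_J+\sum_{j=0}^JR_j+\sum_{j=0}^{J-1}(A_j-\rho_{j+1})_+.\tag{A.1}$$
This bound needs no independence between the stages.

*Step 2: moments.* Put $p=4s+4$ and $\eta=\sqrt{d/(N\alpha^2)}\le1$. By Proposition D.1 b), each of the $2^j$ coordinates of the first average in $A_j$ has $L^{2p}$-norm $\lesssim(mN_j)^{-1/2}$.

Given $X$ and the earlier stages, the vectors $\tilde v_i-v_i$ are independent and centred. By Lemma 2.1 b) and Proposition D.1 c), each coordinate of the second average has $L^{2p}$-norm $\lesssim\rho_j(N_j\alpha^2)^{-1/2}$. Using $\rho_j\ge m^{-1/2}$ and (D.1), we get
$$\|A_j\|_{2p}\lesssim\rho_j\sqrt{\frac{2^j}{N_j\alpha^2}}\lesssim\rho_j\,\eta\,2^{-(J-j)/4}.$$

We have $(x-r)_+\le r(x/r)^p$ for $x\ge0$ and $r>0$. Also $\rho_j\le2^s\rho_{j+1}$ and $\rho_{j+1}\le2^{s(J-j)}\rho_J$. Hence
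$$\|(A_j-\rho_{j+1})_+\|_2\le\rho_{j+1}\|A_j/\rho_{j+1}\|_{2p}^p\lesssim\rho_J\,\eta^p\,2^{(s-p/4)(J-j)}\le\rho_J\,\eta\,2^{-(J-j)}.$$
By Lemma C.1, $\sum_j\|R_j\|_2\lesssim(J+1)d^{-s-1}\le d^{-s}$. Inserting these bounds into (A.1) yields
$$\|e_J\|_2\lesssim\rho_J\eta+d^{-s}\lesssim\frac d{\sqrt{Nm\alpha^2}}+d^{-s}.$$
The claim follows from (1.1). ∎

### A.3. Proof of Proposition 3.4 (Information inequality)

Step 1 is an infinitesimal version of the removal of a common Gaussian component in [IR26, ILR26]. The product form of the posterior in Step 2 is familiar from communication complexity and is also used in [ILR26]. Step 3 follows the trace bounds for independent data in [BCÖ20]. Step 4 provides the bound that is uniform in $m$ and in the amount of interaction.

*Step 1: reduction to white noise.* By (2.1), the ratio of $q(z\mid x)$ to $q(z\mid0)$ lies in $[e^{-N\alpha},e^{N\alpha}]$. So $p_\theta(z)=\mathbf E_\theta q(z\mid X_{1:n})$ is smooth in $\theta$, and we may differentiate under the integral.

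Write $X_{1:n}=Y+\sqrt c\,W$ with independent $Y\sim\mathcal N(0,\Sigma_\theta-cI_n)$ and $W\sim\mathcal N(0,I_n)$. Increasing $\theta_k$ by $\epsilon$ has the same effect as replacing the covariance of $W$ by $I_n+(\epsilon/c)H_k$. Since $H_k$ has trace zero,
$$\partial_{\theta_k}p_\theta(z)=\frac1{2c}\mathbf E\big[q(z\mid Y+\sqrt c\,W)\,W^\top H_kW\big].$$
The score is therefore $(2c)^{-1}\mathbf E[W^\top H_kW\mid Z]$, and Jensen's inequality gives
$$\mathcal I_k(\theta)\le\frac1{4c^2}\mathbf E\big(\mathbf E[W^\top H_kW\mid Y,Z]\big)^2.\tag{A.2}$$
From now on we condition on $Y=y$. The transcript then comes from an $\alpha$-private protocol applied to $W$. All bounds below are uniform in $y$.

*Step 2: the posterior.* Let $\mathcal G_t=\sigma(Z_{1:t})$. The likelihood of $Z_{1:t}$ factorizes over the holders. Thus $W_{B_1},\dots,W_{B_N}$ are independent given $\mathcal G_t$, and round $t$ changes only the conditional law of $W_{B_{i_t}}$.

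By (2.1), the conditional density $h_i$ of $W_{B_i}$ given $\mathcal G_T$, taken with respect to $\mathcal N(0,I_m)$, satisfies $|h_i-1|\le a$. For centred orthonormal functions $\psi_l$ in $L^2(\mathcal N(0,I_m))$, Bessel's inequality applied to $h_i-1$ gives
$$\sum_l\big(\mathbf E[\psi_l(W_{B_i})\mid\mathcal G_T]\big)^2\le a^2.\tag{A.3}$$

Write $H_k=H_k^{\rm w}+H_k^{\rm b}$, where $H_k^{\rm w}$ keeps the entries whose two indices have the same owner.

*Step 3: pairs with a common owner.* We have $W^\top H_k^{\rm w}W=2\sum_i\psi_{ik}$, where
$$\psi_{ik}=\sum_{u:\ u,\,u+k\in B_i}W_uW_{u+k}.$$
For fixed $i$, these variables are centred and orthogonal, with $\mathbf E\psi_{ik}^2=r_i(k)$. Put $\bar\psi_{ik}=\mathbf E[\psi_{ik}\mid\mathcal G_T]$. For $i\ne i'$, conditional independence gives $\mathbf E\bar\psi_{ik}\bar\psi_{i'k}=\mathbf E\psi_{ik}\psi_{i'k}=0$. By (A.3),
$$\sum_{k\in\mathcal K}\mathbf E\big(\mathbf E[W^\top H_k^{\rm w}W\mid\mathcal G_T]\big)^2=4\sum_i\mathbf E\sum_{k\in\mathcal K}\bar\psi_{ik}^2\le4a^2\sum_i\max_{k\in\mathcal K}r_i(k).\tag{A.4}$$

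*Step 4: pairs with different owners.* Fix $k$ and let $H=H_k^{\rm b}$. This symmetric matrix has absolute row sums at most $2$, so $\|H\|_{\rm op}\le2$.

Put $\mu^t=\mathbf E[W\mid\mathcal G_t]$ and $\Delta^t=\mu^t-\mu^{t-1}$. A subscript $i$ will denote restriction to $B_i$. Applying (A.3) to the coordinate functions gives $|\mu_i^T|\le a$.

By conditional independence, the martingale $Q_t=\mathbf E[W^\top HW\mid\mathcal G_t]$ equals $(\mu^t)^\top H\mu^t$, and $Q_0=0$. The vector $\Delta^t$ is supported on $B_{i_t}$, and $H$ vanishes on $B_{i_t}\times B_{i_t}$. Therefore
$$Q_t-Q_{t-1}=2\big\langle\Delta^t_{i_t},(H\mu^{t-1})_{i_t}\big\rangle.$$
Let $\zeta_i^t=\max_{\tau\le t}|(H\mu^\tau)_i|^2$. This process is adapted and non-decreasing, with $\zeta_i^0=0$. Orthogonality of martingale increments and summation by parts yield
$$\mathbf EQ_T^2\le4\sum_i\mathbf E\sum_{t=1}^T|\Delta_i^t|^2\zeta_i^{t-1}=4\sum_i\mathbf E\sum_{\tau=1}^T(\zeta_i^\tau-\zeta_i^{\tau-1})\sum_{t>\tau}|\Delta_i^t|^2.$$
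Moreover,
$$\mathbf E\Big[\sum_{t>\tau}|\Delta_i^t|^2\Bigm|\mathcal G_\tau\Big]=\mathbf E\big[|\mu_i^T|^2\mid\mathcal G_\tau\big]-|\mu_i^\tau|^2\le a^2.$$
Doob's $L^2$ inequality for the martingales $(H\mu^t)_i$ now gives
$$\mathbf EQ_T^2\le4a^2\sum_i\mathbf E\zeta_i^T\le16a^2\,\mathbf E|H\mu^T|^2\le64Na^4.\tag{A.5}$$

Combining (A.2), (A.4) and (A.5) with $(x+x')^2\le2x^2+2x'^2$ proves the proposition. ∎

### A.4. Proof of Theorem 3.5 (Lower bounds)

Let $\mathcal K\subset[\![1,2d]\!]$ have $d$ elements, and put $\delta=3^{-s}Ld^{-s-1/2}/8$. For $\theta\in[-\delta,\delta]^{\mathcal K}$ define
$$f_\theta(\omega)=\frac1{2\pi}\Big(\frac L2+2\sum_{k\in\mathcal K}\theta_k\cos k\omega\Big).$$
Since $2d\delta\le L/4$, we have $2\pi f_\theta\ge L/4$, and hence $\Sigma_\theta\succeq(L/4)I_n$. Since $L^2/4+d(3d)^{2s}\delta^2\le L^2$, we have $f_\theta\in\mathcal F$.

Any estimator $\tilde f$ satisfies $\|\tilde f-f_\theta\|^2\ge\pi^{-1}|\tilde\theta-\theta|^2$, where $\tilde\theta_k=\int\tilde f(\omega)\cos k\omega\,\mathrm d\omega$. Put $r=\max_i\max_{k\in\mathcal K}r_i(k)$. Propositions 3.4 and D.2 a), together with $a\le2\alpha$, give
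$$\mathcal R(\mathcal B)\gtrsim\frac{d^2}{N\alpha^2r+N\alpha^4d+d^{2s+2}}.\tag{A.6}$$

**Proof of statement b).** Choose $\mathcal K$ with $r=0$. Since $d\ge D_{\mathrm b}$, we have $N\alpha^4d\le d^{2s+2}$, and (A.6) gives the claim.

**Proof of statement a).** We always have $r\le m$. Taking $d=\lceil D_{\mathrm b}\vee(Nm\alpha^2)^{1/(2s+2)}\rceil$ in (A.6) shows that
$$\mathcal R(\mathcal B)\gtrsim\big(1\vee D_{\mathrm b}\vee(Nm\alpha^2)^{1/(2s+2)}\big)^{-2s}.$$
By the definition of $D_{\mathrm w}$, it remains to prove $\mathcal R(\mathcal B)\gtrsim(1\vee N\alpha^2)^{-2s}$. We use the entropy argument of [KBY24], with a divergence bound in the spirit of [DR19] that needs no independence.

Let $\mathbf P_x$ be the law of $Z$ given $X_{1:n}=x$. For $x,x'\in\mathbb R^n$, let $x^{(i)}$ agree with $x'$ on $B_i$ and with $x$ elsewhere. The product form of $q$ implies
$$\mathrm{KL}(\mathbf P_x,\mathbf P_{x'})=\sum_i\mathbf E_x\log\frac{\Lambda_i(x_{B_i},Z)}{\Lambda_i(x'_{B_i},Z)}=\sum_i\mathrm{KL}(\mathbf P_x,\mathbf P_{x^{(i)}}).$$
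Two densities $p,p'$ with ratio in $[e^{-\alpha},e^\alpha]$ have divergence at most $\int(p-p')\log(p/p')\le\alpha a$. The sum is therefore at most $2N\alpha^2$. By joint convexity, the same bound holds for the laws of $Z$ under any two spectral densities.

Take $d=\lceil100(1\vee N\alpha^2)\rceil$. By Proposition D.2 b), there are at least $2^{d/8}$ points $\theta\in\{\pm\delta\}^{\mathcal K}$ whose densities $f_\theta$ have pairwise squared distances $\gtrsim d\delta^2\asymp d^{-2s}$. Since $2N\alpha^2+\log2\le(d/16)\log2$, Proposition D.2 c) yields $\mathcal R(\mathcal B)\gtrsim d^{-2s}$. ∎

## Appendix B. Proofs of Section 4

**Proof of Theorem 4.1 a).** The lower bound is Theorem 3.5 a). By Corollary 3.6, consecutive blocks attain it unless $D_{\mathrm w}>m\vee D_{\mathrm b}$.

For the remaining case we show the following. For every integer $d\ge m\ge2$, there are an allocation and a non-interactive protocol with
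$$\sup_{f\in\mathcal F}\mathbf E\|\hat f-f\|^2\lesssim d^{-2s}+\frac{d^2}{Nm\alpha^2}.\tag{B.1}$$
The choice $d=\lceil D_{\mathrm w}\rceil$ then finishes the proof.

Use pieces of length $b=\lfloor m/2\rfloor\ge m/3$. We may assume $N\ge24d^2/b$, because otherwise the estimator $0$ satisfies (B.1). There are $(\ell^*+1)G\le6d$ cells. Put $K=\lfloor N/(6d)\rfloor$, so that
$$K\ge N/(12d)\ge2d/b\ge\ell^*.$$
Reserve a separate run of $2K$ consecutive pieces for each cell. This uses at most $2N$ pieces, which fit into $[\![1,n]\!]$.

For the cell $(\ell,g)$, let $\ell'=\ell\vee1$. Cut its run into $\lfloor K/\ell'\rfloor$ segments of $2\ell'$ pieces and a remainder. In each segment, match the first half with the second half in order. This produces $K'=\ell'\lfloor K/\ell'\rfloor\in[K/2,K]$ disjoint pairs of pieces $(j,j+\ell')$.

There are at most $N$ pairs in total. Give each pair to a different holder, and distribute the remaining time points so that every holder has $m$.

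The holder of the pair $(j,j+\ell')$ knows both $Y_j(g)$ and $Y_{j+\ell}(g)$, and publishes the eight values $\cos(U\pm V)$ using Lemma 2.1 a). Averaging over the $K'$ holders of the cell gives unbiased estimators of its cosine moments.

The noise contributes a variance $\lesssim1/(K'\alpha^2)$. The noiseless terms depend on disjoint sets of coordinates and have gradients of norm at most $2$. Their average thus has squared gradient at most $4/K'$, and variance $\lesssim1/K'$ by Proposition D.1 a). Lemma 3.1 with $\epsilon^2\lesssim d/(N\alpha^2)$ gives (B.1). ∎

**Proof of Theorem 4.1 b).** Holder $i$ owns $X_i$, so the upper bound follows from Corollary 3.6 with $m=1$.

For $N=1$ the lower bound is contained in Theorem 3.5 a). For $N\ge2$ we have $r_i(k)=0$ unless $N$ divides $k$, and at least $d$ integers in $[\![1,2d]\!]$ are not multiples of $N$. Apply Theorem 3.5 b) with $d=\lceil D_{\mathrm b}\rceil$. ∎

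## Appendix C. A concentration result for the proof of Theorem 3.2

**Lemma C.1.** *Let $f\in\mathcal F$, $d\le m/2$ and $\sigma=(2M+2)\sqrt{d/m}$. Then*
$$\big\|(|\Gamma_i-\boldsymbol\gamma|-\sigma)_+\big\|_2\lesssim d^{-s-1}.$$

*Proof.* By stationarity we may take $i=1$. Put $\lambda=\sqrt{d/m}$ and $p=4s+4$, and consider the smooth function
$$F=\big(|\Gamma_1-\boldsymbol\gamma|^2+\lambda^2\big)^{1/2}$$
of $X_{1:m}$. By Proposition D.1 b), $\mathbf E|\Gamma_1-\boldsymbol\gamma|^2\le2M^2d/m'\le4M^2\lambda^2$. Hence $\mathbf EF\le(2M+1)\lambda$.

With $w=(\Gamma_1-\boldsymbol\gamma)/F$ we have $|w|\le1$ and $m'\nabla F=(A+A')w$. Here $A$ and $A'$ are the $m\times d$ matrices with entries
$$A_{uk}=X_{u+k}\mathbf 1\{u\le m'\},\qquad A'_{uk}=X_{u-k}\mathbf 1\{1\le u-k\le m'\}.$$

The $(k,l)$ entry of $A^\top A$ is a sum of at most $m$ products $X_uX_{u+|k-l|}$ with distinct $u$. By Proposition D.1 b), its $L^p$-norm is $\lesssim m|\gamma_{k-l}|+\sqrt m$. Using (D.1) and $d\le m$, we obtain
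$$\big\|\,\|A\|_{\rm op}^2\big\|_p\le\big\|\,\|A^\top A\|_{\rm HS}\big\|_p\lesssim(m^2d+md^2)^{1/2}\lesssim m\sqrt d.$$
The same argument applies to $A'$. Therefore $\|\nabla F\|_{2p}\lesssim d^{1/4}m^{-1/2}=\lambda d^{-1/4}$, and Proposition D.1 a) gives $\|F-\mathbf EF\|_{2p}\lesssim\lambda d^{-1/4}$.

Finally,
$$(|\Gamma_1-\boldsymbol\gamma|-\sigma)_+\le(|F-\mathbf EF|-\lambda)_+\le\lambda\big(|F-\mathbf EF|/\lambda\big)^p.$$
The right-hand side has $L^2$-norm $\lesssim\lambda d^{-p/4}\le d^{-s-1}$. ∎

## Appendix D. Auxiliary results

For a random vector $V$ and $p\ge2$, Minkowski's inequality gives
$$\|V\|_p^2\le\sum_k\|V_k\|_p^2.\tag{D.1}$$

**Proposition D.1.** *Let $p\ge2$, and let $X$ be a centred Gaussian vector whose covariance matrix has operator norm at most $M$.*

a) *(Maurey–Pisier inequality, [Pis86, Chapter 2].) If $F$ is smooth and its gradient has polynomial growth, then*
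$$\|F(X)-\mathbf EF(X)\|_p\le C(p)\sqrt M\,\|\nabla F(X)\|_p.$$

b) *(Hypercontractivity, [Jan97, Chapter 5].) If $A$ is symmetric and $Q=X^\top AX$, then*
$$\|Q-\mathbf EQ\|_p\le(p-1)\|Q-\mathbf EQ\|_2\le(p-1)\sqrt2\,M\|A\|_{\rm HS}.$$
*In particular, for a sum of $K$ products $X_uX_{u+k}$ with fixed $k$ and distinct $u$, the bound is at most $(p-1)M\sqrt{2K}$.*

c) *(Marcinkiewicz–Zygmund inequality.) Independent centred real random variables satisfy $\|\sum_iV_i\|_p^2\le C(p)\sum_i\|V_i\|_p^2$.*

**Proposition D.2.**

a) *(Van Trees inequality with the product of squared cosine priors, [GL95].) Consider a dominated model indexed by $\theta\in[-\delta,\delta]^d$, with continuously differentiable densities, centred scores and continuous Fisher informations $\mathcal I_k$. Every estimator satisfies*
$$\sup_\theta\mathbf E_\theta|\tilde\theta-\theta|^2\ge\frac{d^2}{\sup_\theta\sum_k\mathcal I_k(\theta)+\pi^2d/\delta^2}.$$

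b) *(Varshamov–Gilbert bound, [Tsy09, Chapter 2].) For $d\ge8$, the cube $\{\pm1\}^d$ contains at least $2^{d/8}$ points with pairwise Hamming distances at least $d/8$.*

c) *(Fano's inequality, [Tsy09, Chapter 2].) Suppose $K\ge2$ parameters have pairwise distances at least $2\epsilon$, and the corresponding laws have pairwise Kullback–Leibler divergences at most $\kappa$. Then every estimator has maximal squared risk at least $\epsilon^2(1-(\kappa+\log2)/\log K)$.*
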